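# The Round Complexity of Detecting Global Flatness in Decentralized Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware decentralized methods seek flat minima of the global loss, although each client sees only its own curvature. Recent methods try to close this gap without extra communication. We determine how many rounds are needed, for arbitrary algorithms with unlimited local computation and messages of up to $d^{3/2-\nu}$ bits, where $d$ is the model dimension and $\nu>0$ is fixed. With $n$ clients, local sharpness approximates global sharpness within a factor $n$. We prove that beating this factor takes $\Omega(\log d/\log n)$ rounds, even on a complete graph. On a ring or torus of diameter $D$ with Hessian heterogeneity $\delta$, measuring global sharpness to accuracy $\varepsilon$ takes $\Theta(D\sqrt{\delta/\varepsilon}\log d)$ rounds. So does deciding which end of a known segment of minimizers is flatter. The lower bounds hold when the answer is a single bit. They rest on a decomposition of distributions over subspaces into pieces that satisfy a Poincaré inequality, at almost no cost in entropy.

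## 1 Introduction

In decentralized learning, clients train a shared model by exchanging messages with their neighbors in a graph. Under heterogeneous data, accuracy improves when each client runs Sharpness-Aware Minimization (SAM) (Foret et al., 2021) on its own loss, as in SADDLe (Choudhary et al., 2025). However, the flatness of the local losses can be a poor guide to the flatness of their average. Choudhary et al. (TMLR) document this discrepancy and propose GFlat, which estimates a global perturbation from consecutive models and sends no additional messages.

The evidence that GFlat finds globally flatter models is empirical. Its convergence theorem is dimension-free, but it bounds the gradient norm and says nothing about the Hessian. This leaves the motivating question open: *can clients obtain global flatness at the communication cost of local flatness?*

We show that in the worst case they cannot, whatever algorithm they use. The obstacle is present before any optimization takes place. In few rounds, clients cannot tell whether their sharp directions are unrelated or whether one direction is sharp for all of them. These two situations have identical local spectra, yet their global sharpness can differ by a factor of almost $n$.

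Our contributions are the following:

- We prove that, for any prescribed local spectra, independent and aligned Hessians produce almost the same distribution of messages (Theorems 1 and 2).
- We deduce that the factor-$n$ guarantee of local flatness is the best possible in a dimension-free number of rounds (Corollary 3).
- We give matching upper and lower bounds in dimension, heterogeneity, accuracy and diameter on rings and tori (Theorem 4).
- We obtain multi-pass streaming lower bounds for estimating the spectral norm with superlinear memory (Corollary 5).

## 2 Related Work

### 2.1 Flatness under Data Heterogeneity

FedLESAM (Fan et al., 2024), FedNSAM (Liu et al., 2026) and FedVSSAM (Xiao et al., 2026) address the mismatch between local and global flatness in federated learning. Sun & Tao (2026) compare the objectives defined by shared and by separate perturbations. In centralized training, Wen et al. (2023) show that full-batch SAM reduces the top Hessian eigenvalue along a manifold of minimizers. Ahn et al. (2024) bound the number of gradients needed to reduce the Hessian trace. We study the top eigenvalue and ask what any distributed algorithm must communicate.

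### 2.2 Lower Bounds for Distributed and Spectral Computation

The multi-round bounds of Arjevani & Shamir (2015) and Scaman et al. (2017) restrict how iterates are formed. Korhonen & Alistarh (2021) allow arbitrary protocols, but their bounds are nearly linear in $d$, which is the size of one model.

The closest rate to ours is the $\Omega(\log d/\sqrt{\mathrm{gap}})$ bound of Simchowitz et al. (2018) for finding a top eigenvector. They note that their technique also applies to testing. Their algorithms see the matrix only through matrix-vector products, whereas our clients may send any function of their Hessians. Dagan et al. (2019) prove a quadratic bit bound for finding a vector orthogonal to two subspaces with one message. Li & Woodruff (2016) bound the size of linear sketches for the spectral norm. We know of no earlier tight round bound for estimating an eigenvalue with arbitrary messages of superlinear size.

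Our proof uses several earlier ideas. The recursion on truncated likelihoods follows the strategy of Simchowitz et al. (2018). Lemma 8 is a variance form of the subspace sampling theorem of Klartag & Regev (2011). Revealing a little information to make a measure concentrated is the idea behind pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012) and the decomposition of Austin (2018). Passing from entropy contraction to maximal correlation goes back to Ahlswede & Gács (1976). Our upper bound combines Chebyshev iteration with preconditioning by a local matrix, which Garber et al. (2017) used for distributed PCA.

## 3 Background

We isolate flatness from loss minimization by considering a valley of minimizers that all clients already know. The model is $(z,\mathbf y)\in[-1,1]\times\mathbb R^d$, and client $i\in[n]$ holds

$$f_i(z,\mathbf y)=\tfrac12\,\mathbf y^\top H_i(z)\,\mathbf y,\qquad H_i(z)\succ0 .$$

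Each $f_i$, and hence $f=\frac1n\sum_if_i$, is minimized exactly on the segment $\mathbf y=0$. There the global Hessian is $\mathrm{diag}(0,H(z))$, where $H=\frac1n\sum_iH_i$. The global and local sharpness are

$$S(z)=\lambda_{\max}(H(z)),\qquad S_{\rm loc}(z)=\frac1n\sum_i\lambda_{\max}(H_i(z)).$$

Convexity of $\lambda_{\max}$ and the bound $H_i\preceq nH$ give

$$S\le S_{\rm loc}\le nS. \tag{1}$$

We consider two tasks. **Measure** asks for an estimate $\hat S$ of $S(0)$. **Select** asks for a point $\hat z$ at which $S$ is nearly minimal.

The clients lie on a connected graph of diameter $D$. In each of $R$ synchronous rounds, every client sends $B$ bits to each neighbor. A message may be any measurable function of the sender's loss, the messages it has received, and shared or private randomness. The output may be any function of all messages and the randomness. This model includes GFlat, SADDLe, gradient tracking and second-order methods, run in finite precision. A protocol *solves* a task if it succeeds with probability at least $2/3$ on every admissible instance.

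Local sharpness is an average of numbers that clients compute alone. It can therefore be measured, or minimized over a grid, in $O(D)$ rounds with messages whose size does not depend on $d$. By (1), this solves both tasks within a factor $n$, up to grid and rounding errors.

## 4 Methodology

### 4.1 Hiding a Shared Sharp Direction

Consider $q\ge2$ players holding $k$-dimensional subspaces $U_1,\dots,U_q$ of $\mathbb R^N$, where $1\le k\le N/2$. The subspaces represent sharp directions. We compare two laws:

- Under $\mathbb Q$, the $U_i$ are independent and uniform.
- Under $\mathbb P$, a uniform unit vector $v$ is drawn first. The $U_i$ are then independent and uniform among subspaces containing $v$.

Each player's input has the same distribution under both laws. In each of $r$ rounds, all players simultaneously write $m$ bits on a public board.

An affine isoperimetric inequality shows that the board's information about $v$ grows by a factor of at most about $(q-1)(N-k)/k$ per round. This alone does not hide the answer. One model-sized message can already reveal many bits about $v$, and the players need just one bit: whether $v$ exists.

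We therefore show that, given the board, the speaker's *entire input* says almost nothing more about which law holds. Its likelihood ratio is the average of a function over the sphere of $U_i$. Such averages concentrate when $U_i$ is uniform. After the player has sent more than $N$ bits, however, this concentration can fail completely.

To restore it, we make each player append an auxiliary message. Afterwards, any statistic of $U_i$ that can be predicted from a small random subspace of $U_i$ is nearly constant. The likelihood ratio is such a statistic. The auxiliary messages are cheap, because a small subspace carries only a small share of the relative entropy.

### 4.2 A Matching Protocol

Algorithm 1 tests whether $S=\lambda_{\max}(H)$ is at most $\tau$ or at least $\tau+\omega$, given that $\|H-H_1\|\le\delta$. Client 1 preconditions with its own Hessian, so the number of rounds depends on heterogeneity and not on smoothness. Appendix B gives the details.

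---

**Algorithm 1** Threshold test for global sharpness, run by client 1

**Input:** $\ell=\lambda_{\max}(H_1)$, a threshold $\tau\in[\ell-\delta,\ell+\delta]$, a margin $\omega\le\delta$.

1. Let $A=(\ell+\delta)I-H_1$ and $X=I+A^{-1/2}(H-\tau I)A^{-1/2}$.
2. Draw a uniform unit vector $u_0$ and compute $u_1=Xu_0$. Each product with $H$ uses one broadcast and one summation along a shortest-path tree.
3. Compute $u_{j+1}=2Xu_j-u_{j-1}$ up to index $K=\lceil C\sqrt{\delta/\omega}\ln d\rceil$.
4. **Return** "large" if $\|u_K\|>2$, and "small" otherwise.

---

## 5 Communication Complexity Analysis

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and TV is total variation distance. We fix $\nu\in(0,1/2)$ and take $d$ sufficiently large in terms of $\nu$. Each result states which of the following assumptions it uses.

**Assumption 1** *Smoothness*: $0\prec H_i(z)\preceq LI$, and $H_i$ is smooth and $\Lambda$-Lipschitz in operator norm.

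**Assumption 2** *Bounded Hessian Heterogeneity*: $\|H_i(z)-H(z)\|\le\delta$ for all $i$ and $z$.

**Assumption 3** *Separated Groups*: the graph contains two sets of $n_0\ge n/8$ clients each, at distance $\Delta\ge1$.

Rings and two-dimensional tori satisfy Assumption 3 with $\Delta\ge D/4$, using opposite arcs or bands. Our main theorem concerns the game of Section 4.1 (proof in Appendix A.4).

**Theorem 1** *Let $m\ge N$ and $g=(q-1)(N-k)/k$. For every $r$-round protocol, the laws of the board under $\mathbb P$ and $\mathbb Q$ satisfy*

$$\mathrm{TV}\le C\,q^2r^{5/2}\left(\frac{g^r\,m}{N\sqrt k}\right)^{1/2}. \tag{2}$$

*The bound also holds for the joint law of the board and the protocol's randomness.*

The remaining lower bounds follow from it (proofs in Appendix A.5). Write $\lambda_k$ for the $k$-th largest eigenvalue.

**Theorem 2** *Prescribe arbitrary spectra for $H_1,\dots,H_n$, where $n\ge2$, and let $1\le k\le d/2$. Call the Hessians independent if their eigenbases are independent and Haar distributed. There is an aligned distribution, with the same marginal for each client, under which*

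$$\lambda_{\max}(H)\ge\frac1n\sum_i\lambda_k(H_i)$$

*always holds. On any graph, and for any protocol with $B\ge d$, the laws of all messages under the two distributions satisfy*

$$\mathrm{TV}\le C\,(nR)^{5/2}\left(\frac{(nd/k)^R\,B}{d\sqrt k}\right)^{1/2}.$$

Thus, when this bound is small, no protocol can certify a global sharpness below the average of the local $\lambda_k$ on independent Hessians. This is so however flat the global loss really is.

**Corollary 3** *Let $n\ge2$, $\gamma\in(0,1/2)$, $n/\gamma\le d^{c\nu}$ and $B\le d^{3/2-\nu}$. Consider instances satisfying Assumption 1 with $L=\Lambda=2$, on any graph. Suppose a protocol solves Measure with $S(0)\le\hat S\le(1-\gamma)nS(0)$, or solves Select with $S(\hat z)\le(1-\gamma)n\min_zS(z)$. Then*

$$R\ge c\,\nu\,\frac{\ln d}{\ln(n/\gamma)}.$$

**Theorem 4** *Let Assumptions 1–3 hold with $2^{15}\varepsilon\le\delta\le L/4$, $2\varepsilon\le\Lambda\le d\varepsilon$, and $n,\ \delta/\varepsilon\le d^{\nu/20}$. Require $|\hat S-S(0)|\le\varepsilon$ for Measure, and $S(\hat z)\le\min_zS(z)+\varepsilon$ for Select.*

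*(a) Every protocol with $B\le d^{3/2-\nu}$ that solves either task has*

$$R\ge c\,\nu\,\Delta\sqrt{\delta/\varepsilon}\,\ln d .$$

*(b) Both tasks can be solved in $R\le C\,D\sqrt{\delta/\varepsilon}\,\ln d$ rounds. It suffices to take $B=O(d\ln(dL/\varepsilon))$ for Measure, and $\Lambda/\varepsilon$ times this for Select.*

**Remark 1.** On a ring, global flatness costs $\Theta(n\sqrt{\delta/\varepsilon}\log d)$ rounds, while local flatness costs $O(n)$. In the hard instance for Select, every $H_i$ has condition number at most 4 and $S$ is *linear* along the valley. The clients cannot find the sign of its slope. All client gradients vanish on the valley, so gradient heterogeneity there gives no sign of the difficulty.

**Remark 2.** Part (a) also applies to the global SAM objective $F_\rho(x)=\max_{\|\xi\|\le\rho}f(x+\xi)$ that GFlat targets. The hard instance extends to $|z|\le2$ by the same formula. For $\rho\le1/4$ it satisfies $F_\rho(z,\mathbf y)\ge\rho^2S(z)/2$, by averaging over the two signs of a top eigenvector. It also satisfies $F_\rho(z,0)\le\rho^2(S(z)+2\varepsilon\rho)/2$. Hence minimizing $F_\rho$ over $|z|\le1$ to accuracy $\varepsilon\rho^2/4$ solves Select.

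**Corollary 5** *Consider streaming algorithms with $d^{3/2-\nu}$ bits of memory that read, row by row, a matrix with $d$ columns and at most $d$ rows. Estimating its spectral norm within any fixed factor requires $\Omega(\log d)$ passes. Estimating it within a factor $1+\varepsilon$, for $d^{-\nu/20}\le\varepsilon\le2^{-14}$, requires $\Omega(\log d/\sqrt\varepsilon)$ passes. The constants depend on $\nu$ and on the fixed factor.*

## 6 Limitations and Future Work

Our lower bounds allow each message to hold almost $\sqrt d$ models. With about $d^2$ bits, clients can exchange their Hessians outright. We do not settle the range between $d^{3/2}$ and $d^2$. The obstruction is Lemma 8, which needs log-likelihoods below $\sqrt d$. This is also the scale of the protocol of Raz (1999) for the vector-in-subspace problem.

The hard Hessians have many sharp directions. If each client has only a few large eigenvalues, it can send the corresponding eigenvectors directly. Theorem 2 reflects this through its dependence on $k$. Our results therefore do not contradict the experimental gains of GFlat. They rule out a dimension-free worst-case guarantee of global flatness for it, and for every other method with comparable message sizes.

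## 7 Conclusion

Local flatness approximates global flatness within a factor $n$, and no algorithm with model-sized messages does substantially better in a dimension-free number of rounds. On rings and tori, accuracy $\varepsilon$ costs $\Theta(\sqrt{\delta/\varepsilon}\log d)$ traversals of the network. This cost is already incurred in deciding which of two minimizers is flatter.

## A Theoretical Analysis

### A.1 Notation and Cited Results

Let $\mathcal G$ be the set of $k$-dimensional subspaces of $\mathbb R^N$, with uniform probability measure $\mu$. Let $\mu_v$ be uniform on those containing $v$. Let $\sigma$ and $\sigma_U$ be uniform on the unit spheres of $\mathbb R^N$ and of $U$. Rotation invariance gives

$$\sigma(dv)\,\mu_v(dU)=\mu(dU)\,\sigma_U(dv). \tag{3}$$

In this appendix $f$ denotes a function on the sphere. For a subspace $U$ of any dimension, put $\mathcal Rf(U)=\int f\,d\sigma_U$. For a function $w$ on $\mathcal G$, put $\mathcal R^*w(v)=\int w\,d\mu_v$. By (3), these operators are adjoint. Logarithms are natural.

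We use three published results.

**(F1)** For every bounded Borel set $K\subset\mathbb R^N$,
$$\int|K\cap U|^N\,\mu(dU)\le \frac{\omega_k^N}{\omega_N^k}|K|^k,$$
where $\omega_j$ is the volume of the unit ball of $\mathbb R^j$. This is the inequality of Busemann & Straus (1960) and Grinberg (1991). For Borel sets, see Theorem 1.2 of Dann et al. (2016).

**(F2)** If $F=\sum_jF_j$ is the Hermite expansion of a function on Gaussian space, then $\sum_js^j\|F_j\|_2^2\le\|F\|_{1+s}^2$ for $s\in[0,1]$ (Nelson, 1973).

**(F3)** For $j\le N$, all singular values of a standard Gaussian $N\times j$ matrix lie within $\sqrt j+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).

### A.2 Regularizing a Distribution over Subspaces

Fix an integer $b$ with $3\le b\le k$, and let $J=\lfloor k/b\rfloor$. Given $U\sim\pi$, let $W$ be a uniform $J$-dimensional subspace of $U$. Denote the law of $W$ by $\pi^\downarrow$. All measures $\pi$ below have bounded density with respect to $\mu$.

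**Lemma 6** $\mathrm{KL}(\pi^\downarrow\|\mu^\downarrow)\le\mathrm{KL}(\pi\|\mu)/b$.

*Proof:* Reweight the law of a standard Gaussian $N\times k$ matrix by $d\pi/d\mu$, evaluated at its column span. The new law has divergence $\mathrm{KL}(\pi\|\mu)$ from the Gaussian law.

Take $b$ disjoint blocks of $J$ columns. Given the full span $U$, each block spans a uniform subspace of $U$, both before and after reweighting. By data processing, each block therefore has divergence at least $\mathrm{KL}(\pi^\downarrow\|\mu^\downarrow)$. Divergence from a product measure is at least the sum of the divergences of the marginals. ∎

We measure the failure of a Poincaré inequality by

$$\mathrm{def}(\pi)=\sup_{\phi:\mathcal G\to[0,1]}\Big\{\mathrm{Var}\,\phi(U)-2\,\mathbb E\,\mathrm{Var}(\phi(U)\mid W)\Big\}\ \ge0 .$$

Conditional expectation minimizes squared error. So for $0\le\phi\le T$ and any function $\tilde\phi$ of $W$,

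$$\mathrm{Var}_\pi\,\phi\le2\,\mathbb E\big(\phi(U)-\tilde\phi(W)\big)^2+T^2\,\mathrm{def}(\pi). \tag{4}$$

**Lemma 7** *For every $\pi$ and $\eta>0$, there is a finite-valued randomized function $Y$ of $U\sim\pi$ whose posteriors $\pi_Y$ satisfy*

$$\mathbb E\,\mathrm{KL}(\pi_Y\|\mu)\le\frac{\mathrm{KL}(\pi\|\mu)}{1-2/b},\qquad\mathbb E\,\mathrm{def}(\pi_Y)\le\eta .$$

*In particular, $\mathrm{def}(\mu)=0$.*

*Proof:* Define $\Psi(\pi)=\frac12\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi^\downarrow\|\mu^\downarrow)$. By Lemma 6,

$$0\le(\tfrac12-\tfrac1b)\,\mathrm{KL}(\pi\|\mu)\le\Psi(\pi)\le\tfrac12\mathrm{KL}(\pi\|\mu). \tag{5}$$

Fix $\xi\in(0,1)$. Among finite-valued $Y$, choose one for which $\mathbb E\Psi(\pi_Y)$ is within $\xi^4$ of its infimum and is at most $\Psi(\pi)$. This is possible because a constant $Y$ is allowed. The first claim follows from (5).

For each value $y$, take any $\phi_y:\mathcal G\to[0,1]$. Refine $Y$ by a random sign $Z$, independent of $W$ given $(U,Y)$, with

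$$\mathbb E[Z\mid U,Y]=\xi\Big(\phi_Y(U)-\int\phi_Y\,d\pi_Y\Big).$$

By the chain rule, the refinement changes $\mathbb E\Psi$ by $\frac12I(Z;U\mid Y)-I(Z;W\mid Y)$. By the choice of $Y$, this change is at least $-\xi^4$.

Given $Y$, the sign $Z$ is unbiased. A sign with mean $x$ has divergence between $x^2/2$ and $x^2/2+x^4/4$ from an unbiased sign. Put

$$V=\mathbb E\,\mathrm{Var}(\phi_Y(U)\mid Y),\qquad V'=\mathbb E\,\mathrm{Var}\big(\mathbb E[\phi_Y(U)\mid W,Y]\ \big|\ Y\big).$$

Then $I(Z;U\mid Y)\le\xi^2V/2+\xi^4/4$ and $I(Z;W\mid Y)\ge\xi^2V'/2$. Hence $2V'-V\le5\xi^2$.

By the law of total variance, $2V'-V=V-2\,\mathbb E\,\mathrm{Var}(\phi_Y(U)\mid W,Y)$. Taking the supremum over each $\phi_y$ gives $\mathbb E\,\mathrm{def}(\pi_Y)\le5\xi^2$. Now choose $\xi$ small.

Finally, if $\pi=\mu$, the first claim forces $\pi_Y=\mu$. So $\mathrm{def}(\mu)\le\eta$ for every $\eta>0$. ∎

### A.3 Two Estimates for Averages over Subspaces

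**Lemma 8** *Fix $U\in\mathcal G$, and let $W$ be a uniform $J$-dimensional subspace of $U$. If $e^{-h}\le f\le e^h$ and $1\le h\le\sqrt J$, then*

$$\mathbb E\Big(\sqrt{\mathcal Rf(W)}-\sqrt{\mathcal Rf(U)}\Big)^2\le C\,\frac{h^2}J\,\mathcal Rf(U).$$

*Proof:* Identify $U$ with $\mathbb R^k$, and set $F(x)=f(x/\|x\|)/\mathcal Rf(U)$. This function has Gaussian mean 1 and is at most $e^{2h}$. Since $(\sqrt t-1)^2\le(t-1)^2$, it suffices to show $\mathrm{Var}(\mathcal RF(W))\le Ch^2/J$.

Realize $W$ as the range of a standard Gaussian $k\times J$ matrix $\Gamma$. Let $u,u'$ be independent uniform unit vectors in $\mathbb R^J$. Given $W$, the direction of $\Gamma u$ is uniform in $W$. So $\mathcal RF(W)$ is the conditional expectation of $\mathbb E_uF(\Gamma u)$ given $W$.

Given $u$ and $u'$, the vectors $\Gamma u$ and $\Gamma u'$ are standard Gaussians with correlation $s=\langle u,u'\rangle$. The law of $s$ is symmetric, so

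$$\mathrm{Var}(\mathcal RF(W))\le\mathrm{Var}\big(\mathbb E_uF(\Gamma u)\big)=\mathbb E\,\Phi(s),\qquad\Phi(s)=\sum_{j\ge2,\ j\text{ even}}s^j\|F_j\|_2^2 .$$

By (F2), $\Phi(s)\le\|F\|_{1+|s|}^2\le e^{4h|s|}$. Also, $\Phi(s)/s^2$ is nondecreasing in $|s|$, so $\Phi(s)\le e^4h^2s^2$ when $|s|\le1/h$. Together these give $\Phi(s)\le e^4h^2s^2e^{4h|s|}$ for all $s$.

The even moments of $\sqrt J\,s$ are at most those of a standard Gaussian. Since $h\le\sqrt J$, we obtain $\mathbb E\Phi(s)\le Ch^2/J$. ∎

**Lemma 9** *Let $p=N/(N-k)$. If $0\le w\le e^M$ and $\int w\,d\mu\le1$, then $\|\mathcal R^*w\|_{L^p(\sigma)}\le e^{M/N}$.*

*Proof:* For bounded $f\ge0$, apply (F1) to $K=\{tu:\|u\|=1,\ 0\le t\le f(u)^{1/k}\}$. Polar coordinates give $|K\cap U|=\omega_k\mathcal Rf(U)$ and $|K|=\omega_N\int f^{N/k}d\sigma$. Hence

$$\|\mathcal Rf\|_{L^N(\mu)}\le\|f\|_{L^{N/k}(\sigma)}.$$

By duality, $\|\mathcal R^*w\|_p\le\|w\|_{N/(N-1)}\le e^{M/N}$. ∎

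### A.4 Proof of Theorem 1

Condition on the protocol's randomness, so that its messages are deterministic. Averaging the resulting bound gives the statement about the joint law.

Let $\alpha=(g^rm/(N\sqrt k))^{1/2}$. We may assume $r^{5/2}\alpha\le1/9$, since otherwise (2) is trivial. As $\alpha\ge k^{-1/4}$, this implies $k\ge4r$. Set

$$b=4r,\qquad J=\lfloor k/b\rfloor\ge\frac k{8r},\qquad x=\frac m{N\alpha},\qquad M=Nx,\qquad h=3rg^rx .$$

These choices give

$$x\ge1,\qquad e^{-h}\le e^{-x}\le\alpha,\qquad h/\sqrt J\le9r^{3/2}\alpha\le1. \tag{6}$$

**Step 1: Augmenting the protocol.** In each round, player $i$ appends to its original message the variable $Y$ of Lemma 7, with $\eta=e^{-h}/J$. The lemma is applied to the $\mathbb Q$-law of $U_i$ given the earlier augmented rounds and that original message. The original messages ignore the appended ones. It suffices to bound TV for the augmented board.

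A *partial board* consists of some complete rounds and the messages of a fixed subset of players in the next round. Given the inputs, the probability of a partial board $\tau$ is a product of $q$ factors in $[0,1]$, one for each input. Boards with $\mathbb Q(\tau)=0$ also have $\mathbb P(\tau)=0$, since one factor vanishes $\mu$-almost everywhere and each $U_i$ has law $\mu$. We discard them.

Normalizing the factors gives

$$\Pr(\tau\mid U_1,\dots,U_q)=\mathbb Q(\tau)\prod_iw_i(U_i),$$

where $w_i$ is the density of $U_i$ given $\tau$ under $\mathbb Q$. Write $w_{i,t}$ for this density after player $i$'s $t$-th message, with $w_{i,0}=1$. It depends only on that message and on the rounds before $t$.

An original message increases $\mathbb E_{\mathbb Q}\mathrm{KL}(w_i\mu\|\mu)$ by at most $m$. An appended message multiplies it by at most $(1-\frac1{2r})^{-1}$. Since $(1-\frac1{2r})^r\ge\frac12$, for all $0\le t\le r$,

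$$\mathbb E_{\mathbb Q}\,\mathrm{KL}(w_{i,t}\mu\|\mu)\le2rm,\qquad\mathbb E_{\mathbb Q}\,\mathrm{def}(w_{i,t}\mu)\le\eta. \tag{7}$$

Because $w\ln w\ge-1$, the positive part of $\ln w_{i,t}(U_i)$ has $\mathbb Q$-mean at most $2rm+1$. Markov's inequality gives

$$\mathbb Q\big(w_{i,t}(U_i)>e^M\big)\le\frac{2rm+1}M\le3r\alpha. \tag{8}$$

Let $\chi_{i,t}(U)$ be the indicator that $w_{i,t'}(U)\le e^M$ for all $t'\le t$. Put $a_{i,t}=\mathcal R^*(w_{i,t}\chi_{i,t})$. For a given partial board, $\chi_i$ and $a_i$ denote the latest versions, and $E$ is the event that $\chi_i(U_i)=1$ for all $i$. Under $\mathbb P$ the inputs are independent given $v$, so

$$\mathbb P(\tau,\ E,\ v\in dv)=\mathbb Q(\tau)\prod_ia_i(v)\,\sigma(dv). \tag{9}$$

**Step 2: Likelihoods grow geometrically.** Let $h_0=0$ and

$$h_t=\frac{(q-1)h_{t-1}+3x}{p-1}.$$

Since $(q-1)/(p-1)=g\ge1$, we have $(q-1)h_r\le h$.

Consider the partial board made of the rounds before $t$ and player $i$'s message in round $t$. Let $F_{i,t}$ be the event that $E$ holds for this board, that $a_{j,t-1}(v)\le e^{h_{t-1}}$ for all $j$, and that $a_{i,t}(v)>e^{h_t}$. By (9), Lemma 9 and $p\le2$,

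$$\mathbb P(F_{i,t})\le e^{(q-1)h_{t-1}-(p-1)h_t}\sum_\tau\mathbb Q(\tau)\,\|a_{i,t}\|_p^p\le e^{-3x}e^{2x}\le\alpha .$$

Suppose that $E$ holds at some stage and some current $a_j(v)$ exceeds $e^{h_r}$. Taking the earliest round in which a threshold $e^{h_t}$ was exceeded shows that some $F_{i,t}$ occurred. So at every stage,

$$\mathbb P\big(E,\ \max_ja_j(v)>e^{h_r}\big)\le qr\alpha. \tag{10}$$

**Step 3: The next speaker's input is uninformative.** Reveal the $qr$ messages one at a time, round by round. Fix a stage, and let $i$ be the next speaker. For each current board $\tau$, put $\pi=w_i\mu$ and $a=\prod_{j\ne i}a_j$.

Let $P_\tau$ and $Q_\tau$ be the subprobability laws of $U_i$, under $\mathbb P$ and $\mathbb Q$, on the event that the board is $\tau$ and $E$ holds. By (3),

$$P_\tau=\mathbb Q(\tau)\,(\mathcal Ra)\,\chi_i\pi,\qquad Q_\tau=\mathbb Q(\tau)\Big(\prod_{j\ne i}\int w_j\chi_j\,d\mu\Big)\chi_i\pi .$$

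Thus $Q_\tau$ is a multiple of $\chi_i\pi$. We show that $P_\tau$ is close to one.

Let $f$ be $a$ clipped to $[e^{-h},e^h]$. Then $|a-f|\le e^{-h}+a\mathbf 1\{a>e^h\}$. By (3), (9), (10) and $(q-1)h_r\le h$,

$$\sum_\tau\mathbb Q(\tau)\int|\mathcal Ra-\mathcal Rf|\,\chi_i\,d\pi\le\alpha+qr\alpha. \tag{11}$$

Moreover, $\sum_\tau\mathbb Q(\tau)\int\mathcal Ra\,d\pi$ is the $\mathbb P$-probability that $\chi_j(U_j)=1$ for all $j\ne i$. Since $f\le a+1$,

$$\sum_\tau\mathbb Q(\tau)\int\mathcal Rf\,d\pi\le2. \tag{12}$$

Apply (4) with $\phi(U)=\sqrt{\mathcal Rf(U)}$, $\tilde\phi(W)=\sqrt{\mathcal Rf(W)}$ and $T^2=e^h$. Inequality (4) holds for all functions at once, so $f$ may depend on the whole board. Lemma 8, (7) and (12) give

$$\sum_\tau\mathbb Q(\tau)\,\mathrm{Var}_\pi\phi\le Ch^2/J+e^h\eta\le Ch^2/J .$$

Let $\bar\phi=\int\phi\,d\pi$. Write $\phi^2-\bar\phi^2=(\phi-\bar\phi)(\phi+\bar\phi)$. Cauchy–Schwarz, (12) and (6) give

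$$\sum_\tau\mathbb Q(\tau)\int|\mathcal Rf-\bar\phi^2|\,d\pi\le Ch/\sqrt J\le Cr^{3/2}\alpha. \tag{13}$$

Set $\tilde P_\tau=\mathbb Q(\tau)\,\bar\phi^2\chi_i\pi$, and let $\|\cdot\|_1$ denote the total mass of the absolute value of a measure. Combining (11) and (13),

$$\sum_\tau\|P_\tau-\tilde P_\tau\|_1\le\zeta:=Cqr^{3/2}\alpha. \tag{14}$$

**Step 4: Summing over messages.** At each stage define the overlap

$$\mathrm{Ov}=\sum_\tau\min\{\mathbb P(\tau,E),\ \mathbb Q(\tau,E)\}.$$

Initially $\mathrm{Ov}=1$. At the end, $\mathrm{TV}\le1-\mathrm{Ov}$.

The measures $\tilde P_\tau$ and $Q_\tau$ are multiples of one measure. So the mass of their minimum is the smaller of their masses. Using (14) twice gives

$$\sum_\tau\|P_\tau\wedge Q_\tau\|_1\ge\mathrm{Ov}-2\zeta .$$

The next message is generated from $(\tau,U_i)$ by the same kernel under both laws. Applying this kernel to $P_\tau\wedge Q_\tau$ gives a measure dominated by both joint laws of the new board and $U_i$, restricted to the old event $E$.

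Updating $E$ removes only the part on which the new density $w_i(U_i)$ exceeds $e^M$. By domination under $\mathbb Q$ and (8), that part has mass at most $3r\alpha$. Hence each message decreases the overlap by at most $2\zeta+3r\alpha$. After $qr$ messages,

$$\mathrm{TV}\le qr(2\zeta+3r\alpha)\le Cq^2r^{5/2}\alpha .\qquad∎$$

### A.5 Proofs for the Flatness Lower Bounds

Let $P_U$ denote the orthogonal projector onto $U$. Under $\mathbb P$, the shared vector gives $\|\sum_iP_{U_i}\|=q$. The next lemma treats $\mathbb Q$.

**Lemma 10** *Let $0<\theta\le1/8$. Under $\mathbb Q$, each of the following holds except with probability $2e^{-\theta^2N/8}$.*

*(i) If $qk\le\theta^2N$, then $\|\sum_iP_{U_i}\|\le1+16\theta$.*

*(ii) If $q=2$ and $k\le(\frac12-\theta)N$, then $\|P_{U_1}+P_{U_2}\|\le2-\theta^2/16$.*

*Proof:* Let $U_i$ be the range of a Gaussian $N\times k$ matrix $\Gamma_i$. Let $s_-$ and $s_+$ be the extreme singular values of $\Gamma=[\Gamma_1\cdots\Gamma_q]$. They also bound the singular values of each block.

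(i) We have $\sum_iP_{U_i}\preceq\Gamma\Gamma^\top/s_-^2$. By (F3) with $t=\theta\sqrt N$, its norm is at most $(\frac{1+2\theta}{1-2\theta})^2\le1+16\theta$.

(ii) Here $\sqrt{2k}\le(1-\theta)\sqrt N$. By (F3) with $t=\theta\sqrt N/2$, we have $s_-/s_+\ge\theta/4$. Unit vectors $u_i=\Gamma_ix_i$ satisfy

$$\|u_1-u_2\|^2\ge s_-^2(\|x_1\|^2+\|x_2\|^2)\ge2s_-^2/s_+^2 .$$

So $\langle u_1,u_2\rangle\le1-\theta^2/16$. Finally, $\|P_{U_1}+P_{U_2}\|=1+\max\langle u_1,u_2\rangle$. ∎

**Proof of Theorem 2.** Take $q=n$ and $N=d$. Client $i$ assigns its $k$ largest eigenvalues to a random orthonormal basis of $U_i$, and the others to a random orthonormal basis of $U_i^\perp$. Under $\mathbb Q$, the eigenbases are independent and Haar distributed. Under $\mathbb P$, we have $v^\top H_iv\ge\lambda_k(H_i)$ for every $i$.

Each client writes all its outgoing messages on the board. Theorem 1 applies with $r=R$, $m=nB$ and $g\le nd/k$. ∎

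**The three cases.** The next two proofs take $N=\lfloor d/2\rfloor$ and use two independent tuples $(U_i)$ and $(U_i')$. Their laws are

- $(\mathbb P,\mathbb Q)$ in case $+$,
- $(\mathbb Q,\mathbb P)$ in case $-$,
- $(\mathbb Q,\mathbb Q)$ in case $0$.

Theorem 1 bounds the distance from either signed case to case $0$, since the unchanged tuple can be treated as protocol randomness. We arrange that, outside an event of probability $o(1)$, no answer to Measure is correct in both cases $+$ and $0$. Likewise, no answer to Select is correct in both cases $+$ and $-$. Solving either task then forces a distance of at least $1/3-o(1)$ between two cases. It therefore suffices to show that the bound (2) is $o(1)$.

We may assume $B\ge d$. Block matrices are padded with a zero when $d$ is odd.

**Proof of Corollary 3.** Take $q=n$, $\theta=\gamma/17$ and $k=\lfloor\theta^2N/n\rfloor$. Let $\psi:[-1,1]\to[0,1]$ be smooth and 2-Lipschitz, with $\psi(-1)=0$ and $\psi=1$ on $[0,1]$. Set

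$$H_i(z)=\tfrac\theta nI+\mathrm{diag}\big(\psi(z)P_{U_i},\ \psi(-z)P_{U_i'}\big).$$

In case $+$, we have $S(z)\ge1$ for all $z\ge0$, while Lemma 10(i) gives $S(-1)\le(1+\gamma)/n$. Case $-$ is the mirror image. In case $0$, we have $S(0)\le(1+\gamma)/n$. Since $(1-\gamma)(1+\gamma)<1$, the correct answers are disjoint as required.

Use $r=R$ and $m=nB$. Here $g$ and $N/k$ are at most $(n/\gamma)^C$. If $R\le c\nu\ln d/\ln(n/\gamma)$, then (2) is at most $Cd^{\,Cc\nu-\nu/2}(\ln d)^{5/2}$. This is $o(1)$ when $c$ is small enough. ∎

**Proof of Theorem 4(a).** Take $q=2$, $\theta=\sqrt{512\varepsilon/\delta}\le1/8$ and $k=\lfloor(\frac12-\theta)N\rfloor$. For large $d$,

$$g\le\frac{1+4\theta}{1-4\theta}\le e^{11\theta}.$$

For a client $i$ in group $j\in\{1,2\}$ of Assumption 3, put $(P_i,P_i')=(P_{U_j},P_{U_j'})$. For all other clients, put $P_i=P_i'=0$. Set

$$H_i(z)=\tfrac L2I+\mathrm{diag}\big(\delta P_i+2\varepsilon zI,\ \ \delta P_i'-2\varepsilon zI\big).$$

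Its spectrum lies in $[L/4,L]$, and it is $2\varepsilon$-Lipschitz. Assumption 2 holds because the projectors and their averages lie between $0$ and $I$.

Let $\lambda^*=2n_0\delta/n$. Under $\mathbb P$, the matrix $\frac\delta n\sum_iP_i$ has norm $\lambda^*$. Under $\mathbb Q$, Lemma 10(ii) bounds its norm by $\lambda^*-\delta\theta^2/128=\lambda^*-4\varepsilon$. Consequently, with probability $1-o(1)$,

$$S(z)=\tfrac L2+\lambda^*\pm2\varepsilon z\ \text{ in case }\pm,\qquad S(0)\le\tfrac L2+\lambda^*-4\varepsilon\ \text{ in case }0 .$$

Again the correct answers are disjoint.

Two players simulate the network, one for each group. Fix all randomness, and suppose that all messages through round $t$ are known. A client's message in round $t+j$ is determined by those messages and by the losses within distance $j-1$ of that client. So each player can compute its own group's messages for the next $\Delta$ rounds without the other player's input. Both write these messages on the board. The remaining clients have known losses, so their messages are then determined too.

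Thus $\Delta r$ network rounds are simulated by $r$ board rounds with $m=n^3B$. Take $r=\lfloor\nu\ln d/(44\theta)\rfloor$. Then $g^r\le d^{\nu/4}$, $n^3\le d^{3\nu/20}$ and $r\le d^{\nu/40}\ln d$. The bound (2) is at most

$$Cd^{\,\nu/16-3\nu/10}(\ln d)^{5/2}=o(1).$$

Hence $R>\Delta r\ge c\nu\Delta\sqrt{\delta/\varepsilon}\ln d$. ∎

**Proof of Corollary 5.** Take $N=d$, and stream orthonormal bases of $U_1,\dots,U_q$. The squared spectral norm of the resulting matrix is $\|\sum_iP_{U_i}\|$. Writing each memory state on the board simulates one pass in $q$ rounds.

For a fixed factor $\beta$, take a constant $q>3\beta^4$, $\theta=1/8$ and $k=\lfloor N/(64q)\rfloor$. Lemma 10(i) separates the correct answers under $\mathbb P$ and $\mathbb Q$. Since $g$ is bounded, (2) forces $\Omega(\log d)$ rounds.

For the factor $1+\varepsilon$, take $q=2$, $\theta=16\sqrt\varepsilon$ and $k=\lfloor(\frac12-\theta)N\rfloor$. By Lemma 10(ii), the squared norms are $2$ and at most $2(1-8\varepsilon)$. Since $g\le e^{11\theta}$, the calculation in the previous proof applies. ∎

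## B Algorithmic Details

We prove Theorem 4(b). Fix $z$, and note that $|S-\ell|\le\delta$.

**Spectrum.** In Algorithm 1 we have $A\succeq\delta I$ and

$$X=A^{-1/2}\big(H-H_1+(\ell+\delta-\tau)I\big)A^{-1/2}\succeq-I .$$

If $S\le\tau$, then also $X\preceq I$. Suppose instead that $S\ge\tau+\omega$. A top unit eigenvector $e$ of $H$ satisfies $e^\top Ae\le\ell+\delta-(S-\delta)\le3\delta$. Testing $X$ on $A^{1/2}e$ gives $\lambda_{\max}(X)\ge1+\omega/(3\delta)$.

**Finite precision.** Let $\lambda=\max\{1,\lambda_{\max}(X)\}$ and $\kappa=\lambda+\sqrt{\lambda^2-1}$. The Chebyshev polynomials of the first and second kind satisfy

$$\|\mathsf T_j(X)\|\le\kappa^j,\qquad\|\mathsf U_j(X)\|\le(j+1)\kappa^j,\qquad\mathsf T_j(\lambda)\ge\kappa^j/2 .$$

Compute each product $Xu_l$ with an error $e_l$ of norm at most $\xi\|u_l\|$, where $\xi=d^{-3}/(16K^2)$. Since $A\succeq\delta I$, it suffices to multiply a unit vector by $H$ with error $\xi\delta$. Rounding the broadcast vector and the partial sums to $O(\ln(dL/\varepsilon))$ bits per coordinate achieves this in $2D$ rounds.

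Solving the recurrence gives

$$u_j-\mathsf T_j(X)u_0=\mathsf U_{j-1}(X)e_0+2\sum_{1\le l<j}\mathsf U_{j-1-l}(X)e_l .$$

By induction on $j\le K$, we have $\|u_j\|\le2\kappa^j$, and this difference has norm at most $4\xi j^2\kappa^j\le d^{-3}\kappa^j/4$.

**Correctness.** If $S\le\tau$, then $\kappa=1$ and the test returns "small". If $S\ge\tau+\omega$, then $\kappa\ge1+\sqrt{2\omega/(3\delta)}$. Except with probability $O(d^{-5/2})$, the component of $u_0$ along a top eigenvector of $X$ has magnitude at least $d^{-3}$. In that event $\|u_K\|\ge d^{-3}\kappa^K/4>2$, and the test returns "large".

**Measure.** Start from the interval $[\ell-\delta,\ell+\delta]$. Given an interval $[s,s+3\omega]$ containing $S$, run the test at $\tau=s+\omega$. The answer "large" excludes the first third, and "small" excludes the last third. Stop when the length is at most $\varepsilon/4$.

The costs of the tests increase geometrically, so their sum is $O(D\sqrt{\delta/\varepsilon}\ln d)$ rounds. Client 1 then broadcasts the result.

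**Select.** Run this procedure in parallel on a grid of spacing at most $\varepsilon/(2\Lambda)$. Return the grid point with the smallest estimate. Since $S$ is $\Lambda$-Lipschitz, this point is $\varepsilon$-optimal. There are $O(\Lambda/\varepsilon)=O(d)$ grid points and $O(\ln d)$ tests at each, so all tests are correct with probability $1-o(1)$. ∎
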